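# Reward Learning in Closed Loop: Feedback Bias and Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are usually trained in a loop: a policy is optimized against the current model, and its samples are labeled to train the next one. We determine how many labels keep this loop stable for a linear reward model with $d$ parameters, a KL penalty of weight $1/\eta$, and a log-concave reference distribution. When the model is refit on all past data, the worst-case threshold is $\eta^2\sqrt d$ labels per round, up to a factor $\log^{3/2}d$. Above it, the loop learns at the parametric rate. Below it, a loop started at the true reward can lose a constant amount of reward in two rounds. When old data are discarded, the threshold drops to $\Theta(\eta^2\log d)$. Reusing data therefore has a polynomial cost, though a much smaller one than the $\eta^2d$ labels required by confidence-set analyses. The main tool is a metric entropy bound for the covariance matrices of exponential tilts of a log-concave measure.

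## 1 Introduction

A reward function that is too hard to write down can be learned from human judgments. In practice this happens in rounds. The current model is optimized under a KL penalty, samples from the resulting policy are labeled, and the model is refit, usually on the accumulated labels (Christiano et al., 2017; Bai et al., 2022). Optimizing a learned model too hard lowers the true reward (Gao et al., 2023). In a loop, the errors of one model also decide which data the next one sees.

Bhatia, Guo and Steinhardt (2023) name such feedback as a cause of brittleness. Their theory of doubly nonparametric bandits gives scaling laws for passive queries and leaves the closed loop open. We study a quantitative form of their question: how many labels per round keep the loop stable, given the size of the reward model and the strength of the optimization?

**Proposed framework.** We keep their linear evaluation functional and their ridge estimator. The queries of each round are drawn from a log-concave reference distribution, tilted by $\eta$ times the current reward estimate. There is no experiment design and no exploration bonus. The estimate is fit either on the latest batch (the *fresh* loop) or on all batches (the *pooled* loop). With noise level $\tau$, the answer is given in Table 1.

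| Reward model | Labels per round | Sufficient | Necessary |
|---|---|---|---|
| Fresh least squares | $\tau^2\eta^2\log d$ | Theorem 2 | Theorem 4(a) |
| **Pooled least squares** | $\tau^2\eta^2\sqrt d$ | Theorem 3, up to $\log^{3/2}d$ | Theorem 4(b) |
| Any model with the same mean squared error | $\tau^2\eta^2d$ | Proposition 1 | Section 4.1 |

*Table 1. Worst-case stability thresholds for a loop started at the true reward, with $\eta$ large compared to $d$.*

**Sharpness of analysis.** For arbitrary references, on-policy sampling can need exponentially many labels in $\eta$ (Xie et al., 2025). Existing analyses of greedy loops use strong regularization or density ratios exponential in $\eta$ (Wang et al., 2026; Kang, 2026). The closest work is that of Kim et al. (2026). They prove geometric convergence of a fresh preference-learning loop under a coverage condition that holds uniformly over a ball of parameters.

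Pooled data are normally handled with self-normalized confidence sets (Abbasi-Yadkori et al., 2011). These allow the entire estimation error to lie in the worst direction, and they cannot be improved for general adaptive designs (Lattimore, 2023). They lead to the last row of Table 1. Classical asymptotics for stable designs (Lai and Wei, 1982) suggest instead that the error is Gaussian, which would lead to the first row. We show that neither gives the right answer for the pooled loop.

**Our contributions.** The main result is the middle row of Table 1. For the upper bound, we show that the covariances of policies within KL divergence $R^2$ of the target have metric entropy about $R^2\log d$. This limits how far the design can align itself with past noise. For the lower bound, we construct an instance on which the fresh loop is accurate and the pooled loop collapses. We also find the exact order of the fresh threshold, and extend the upper bounds to kernel reward models through their effective dimension.

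## 2 Framework: Closed-loop reward learning

As in Bhatia et al. (2023), a policy $\pi$ earns reward $\langle r^*,M\pi\rangle$ for a known linear map $M$. We identify $\pi$ with its feature vector $x=M\pi$, and $r^*$ with its coefficient vector $\theta^*$. Both lie in the unit ball of $\mathbb R^d$, where $d\ge2$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_A^2=v^\top Av$. The letters $c,C$ denote positive universal constants that may change between lines.

**Assumption 1 (Log-concave reference).** The reference distribution $\mu$ over feature vectors has a log-concave density.

Examples are the uniform distribution on a convex policy set and a Gaussian conditioned on such a set. The *tilt* $\mu_u$ is the probability measure proportional to $e^{\langle u,x\rangle}\mu(dx)$.

**Query access to the reward.** A query is a pair $(X,X')$. With $Z=X-X'$, its label is $y=\langle\theta^*,Z\rangle+\xi$. The noise satisfies $\mathbb Ee^{t\xi}\le e^{\tau^2t^2/2}$ for all $t$, conditionally on the past and on all queries of the current round.

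**Problem statement.** For $\eta>0$, the objective
$$J(P)=\mathbb E_P\langle\theta^*,X\rangle-\eta^{-1}\mathrm{KL}(P\|\mu)$$
is maximized by $P^*=\mu_{\eta\theta^*}$. We denote its covariance by $\Sigma^*$. The excess risk is
$$\Delta(P)=J(P^*)-J(P)=\eta^{-1}\mathrm{KL}(P\|P^*).$$
We call a loop *stable* if its excess risk stays $O(d/\eta)$, and say that it *collapses* if its excess risk reaches a universal constant. For $\eta\gg d$ these outcomes are far apart.

**Effective dimension.** Given a batch size $n$ and a ridge parameter $\lambda>0$, let $D$ be the smallest integer $D\ge2$ such that
$$\operatorname{tr}\big[n\Gamma(n\Gamma+\lambda I)^{-1}\big]\le D$$
for every second-moment matrix $\Gamma$ of a distribution on $\operatorname{supp}\mu-\operatorname{supp}\mu$. Always $D\le d$. For $\lambda=0$ we set $D=d$.

## 3 Algorithm: Iterated reward and policy learning

> **Algorithm 1.** Input: $\eta$, batch size $n$, ridge parameter $\lambda\ge0$, initial model $\hat\theta_0$. Write $P_k=\mu_{\eta\hat\theta_k}$. For $k=0,\dots,K-1$:
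> 1. Draw $n$ independent pairs from $P_k\otimes P_k$ and obtain their labels.
> 2. Set $\hat\theta_{k+1}=\arg\min_\theta\sum_i(y_i-\langle\theta,Z_i\rangle)^2+\lambda|\theta|^2$.
>
> The sum runs over round $k$ in the fresh loop, and over rounds $0,\dots,k$ in the pooled loop.

**Excess risk bound for a fixed sequence of models.** Let $e_k=\hat\theta_k-\theta^*$. For independent $X,X'\sim P$, let $\Psi_P(v)=\log\mathbb Ee^{\langle v,X-X'\rangle}$. The first result controls the risk through the error of each model on the distribution that preceded it.

**Theorem 1 (Excess risk of the loop).** For any sequence of models,
$$\Delta(P_k)\le4^{1-k}|e_0|+\frac1\eta\sum_{j<k}4^{j-k}\,\Psi_{P_j}(8\eta e_{j+1}).$$

The proof uses only Hölder's inequality. It appears in Appendix B with the other upper bounds. The initial model is forgotten geometrically fast, provided that the errors have small exponential moments.

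## 4 Data reuse and statistical guarantees

Fix $\delta\in(0,1)$ and put $\ell=\log(2dK/\delta)$.

### 4.1 Warm-up: arbitrary models and fresh data

**Proposition 1 (Risk bound from accuracy alone).** Suppose that $\operatorname{Var}_{P_j}\langle e_{j+1},X\rangle\le\varepsilon^2$ for all $j<k$, and that $\eta\varepsilon\le c$. Then $\Delta(P_k)\le4^{1-k}|e_0|+C\eta\varepsilon^2$.

The condition cannot be weakened, even with one feature. Take $\mu$ uniform on $[0,1]$ and $\theta^*=-1$. The model $\hat\theta=1$ has error $\varepsilon\le2/\eta$ under $P^*$, yet its excess risk tends to one as $\eta\to\infty$. Least squares has $\varepsilon^2\approx\tau^2d/n$, so accuracy alone certifies stability only for $n\gtrsim\tau^2\eta^2d$.

In the fresh loop, the error is sub-Gaussian given the design. It is therefore spread over all directions, and far fewer labels suffice.

**Theorem 2 (Risk bound for the fresh loop).** Suppose that $n\ge C(\tau^2\eta^2\ell+\eta^2\lambda+D+\ell)$. For every initial model, with probability at least $1-\delta$, all $k\le K$ satisfy
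$$\Delta(P_k)\le4^{1-k}|e_0|+C\eta\,\frac{\tau^2D\ell+\lambda}{n}.$$

### 4.2 Pooled data

The pooled least-squares error is $V^{-1}S$, where $V$ is the design matrix and $S$ is the noise sum. Later parts of $V$ are functions of earlier parts of $S$, so the error is no longer sub-Gaussian given the design. Our main theorem bounds the effect of this feedback.

**Theorem 3 (Risk bound for the pooled loop).** Suppose that $\Sigma^*\preceq\kappa\operatorname{Cov}(P_0)$ for some $\kappa\ge1$. Let $L=\log(2dKn/\delta)$, and assume that
$$n\ge C\kappa\Big[\tau^2\eta^2\big(\sqrt D\,\ell^{3/2}+\ell^3\big)+\eta^2\lambda+(\tau\eta+L^3)DL^3\Big].\tag{1}$$
With probability at least $1-\delta$, all $1\le k\le K$ satisfy $\frac34\Sigma^*\preceq\operatorname{Cov}(P_k)\preceq\frac54\Sigma^*$ and
$$\Delta(P_k)\le C\kappa\eta\,\frac{\tau^2(D+\ell)+\lambda}{n}.$$
If $\lambda=0$, they also satisfy $\Delta(P_k)\le C\kappa\tau^2\eta(d+\ell)/(kn)$.

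Coverage is assumed only for the initial distribution, and $\kappa=1$ when $\hat\theta_0=\theta^*$. For $\lambda=0$ and large $\eta$, the leading term of (1) is $\tau^2\eta^2\sqrt d\,\ell^{3/2}$. Above this threshold pooling pays off, since the risk decreases with the total number $kn$ of labels.

To see where $\sqrt d$ comes from, put $s=\tau^2\eta^2/n$ and normalize $\Sigma^*=I$. The noise in the tilt $\eta e_k$ has variance about $s$ per coordinate, so $P_k$ lies within KL divergence $R^2\approx sd$ of $P^*$. Lemma 3 shows that the design then carries only about $R^2$ nats of information about the noise. As in adaptive data analysis (Russo and Zou, 2016), this permits a bias of size $\sqrt s\,R=s\sqrt d$. The loop is stable while this bias is below a constant.

### 4.3 Comparison with lower bounds

**Theorem 4 (Collapse below the thresholds).** Let $\lambda=0$ and $\hat\theta_0=\theta^*$, and let the noise be i.i.d. $N(0,\tau^2)$.

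(a) Let $d\ge5$, $\eta\ge12d$ and $d\le n\le c\tau^2\eta^2\log d$. There is an instance on which the fresh loop has $\Delta(P_1)\ge1/8$ with probability at least $c$.

(b) Let $s_d\to0$ and $s_d\sqrt d\to\infty$. For each $d$, take $\eta$ sufficiently large and $n=\lceil\tau^2\eta^2/s_d\rceil$. There are instances in dimension $d+2$ on which the pooled loop has $\Delta(P_2)\ge1/3$ with probability tending to one as $d\to\infty$. On the same event, the true mean reward of $P_2$ is at least $1/3$ below that of $P^*$.

If also $s_d\log d\to0$, Theorem 2 shows that the fresh loop is accurate on the instances in (b). Up to the fit of $\hat\theta_2$, the two loops collect identical data. The collapse is caused entirely by keeping the first batch, although that batch was drawn from the optimal policy distribution. The proofs are in Appendix C.

## 5 Bounds for kernel reward models

Bhatia et al. (2023) measure the sizes of the policy and reward classes by a spectral exponent $\beta>0$. In our coordinates, their power law says, up to constants, that the features satisfy $\sum_jj^\beta x_j^2\le1$. We consider $d$-dimensional models of this kind, with $d$ entering only through logarithms.

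**Corollary 1 (Scaling laws for power-law decay).** Let $\tau=\kappa=1$. For large $n$, up to logarithmic factors and constants depending on $\beta$:

- With $\lambda=1$, Theorem 2 applies for $\eta\lesssim n^{\frac{\beta+1}{2\beta+2}}=\sqrt n$.
- With $\lambda=n^{1/(2\beta+3)}$, Theorem 3 applies for $\eta\lesssim n^{\frac{\beta+1}{2\beta+3}}$.

For comparison, Proposition 1 with the usual ridge error $\varepsilon^2\approx(D+\lambda)/n$ certifies only $\eta\lesssim n^{\frac{\beta+1}{2\beta+4}}$. These ranges are sufficient conditions. Our lower bounds concern the case $\lambda=0$.

## 6 Discussion

Models with the same order of mean squared error can tolerate polynomially different amounts of optimization. For least squares on pooled on-policy data, the factor that decides stability is $\sqrt d$.

Three questions remain open. First, a factor $\log^{3/2}d$ separates our two pooled bounds. Second, Theorem 3 assumes that the first batch covers $P^*$. Without this, Proposition 1 and a confidence set give only the threshold $\tau^2\eta^2d$, up to logarithms. Third, we have not treated nonlinear links such as the Bradley–Terry model.

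## A Technical details for the framework

Throughout, $g$ is a standard Gaussian vector and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A vector is *isotropic* if it is centered with identity covariance. Tilts, linear images and convolutions preserve log-concavity.

### A.1 Known results

**(F1) Borell's lemma.** For a log-concave $X$, a seminorm $h$ and $q\ge p\ge1$, we have $\|h(X)\|_q\le C(q/p)\|h(X)\|_p$.

**(F2) Third moments** (Letwin, 2026, building on Chen and Klartag, 2026; see also Bizeul, 2026, Corollary A.4). For an isotropic log-concave $X$,
$$\|\mathbb E\langle v,X\rangle XX^\top\|_{\rm HS}\le\sqrt8\,|v|.$$
By rescaling, a centered log-concave vector with covariance $A$ satisfies the bound $\sqrt8\|A\|^{3/2}|v|$.

**(F3) Gaussian comparison** (Eldan and Lehec, 2014, Theorem 1, combined with (F2)). For an isotropic log-concave $X\in\mathbb R^p$, $p\ge2$, and any norm $h$, we have $\mathbb Eh(X)\le C\sqrt{\log p}\,\mathbb Eh(g)$.

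**(F4) Talagrand's comparison theorem** (Vershynin, 2018, Section 8.6). Suppose that $\mathbb Ee^{\langle v,Y\rangle}\le e^{v^\top Qv/2}$ for all $v$. For any seminorm $h$, with probability at least $1-2e^{-t}$,
$$h(Y)\le C\Big(\mathbb Eh(Q^{1/2}g)+\sqrt t\sup_{|v|\le1}h(Q^{1/2}v)\Big).$$

**(F5) Martingale bounds.** Let $t=\log(2d/\delta)$. Each of the following holds with probability at least $1-\delta$.

- A symmetric $d\times d$ matrix martingale, with increments of norm at most $b$ and predictable variation at most $\sigma^2I$, has norm at most $C(\sigma\sqrt t+bt)$ (Tropp, 2011).
- A martingale in $\mathbb R^d$ whose increments have conditionally $\sigma_i$-sub-Gaussian norms, for deterministic $\sigma_i$, has norm at most $C(t\sum_i\sigma_i^2)^{1/2}$ (Jin et al., 2019).

### A.2 Exponential moments and empirical covariances

Let $Y$ be a symmetric log-concave real variable, let $p\ge2$ be an integer, and put $b=\|Y\|_p$. If $b\le cp$, expanding the exponential and applying (F1) gives
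$$\mathbb Ee^Y\le\cosh b+\sum_{q>p}(Cb/p)^q\le\cosh b+C(b/p)^2.$$
Hence
$$\log\mathbb Ee^Y\le C\min(b,b^2)\qquad\text{whenever }b\le cp.\tag{2}$$

**Lemma 1.** Let $Z_1,\dots,Z_n$ be the query differences of one round, with covariance $\Gamma$. If $n\ge C(D+\log(1/\delta))$, then with probability at least $1-\delta$,
$$\lambda I+\sum_iZ_iZ_i^\top\succeq c(\lambda I+n\Gamma).$$

*Proof.* We use the small-ball method (Mendelson, 2015). Let $\phi(t)=\min(|t|,1)$, and consider vectors $v$ with $v^\top\Gamma v+\lambda|v|^2/n=1$. Symmetrization, contraction and McDiarmid's inequality give, uniformly over these vectors,
$$\frac1n\sum_i\phi(\langle v,Z_i\rangle)\ge\mathbb E\phi(\langle v,Z\rangle)-C\sqrt{(D+\log(1/\delta))/n}.$$
If $\lambda|v|^2/n\ge1/2$, the claim in direction $v$ is immediate. Otherwise $v^\top\Gamma v\ge1/2$, so (F1) and the Paley–Zygmund inequality give $\mathbb E\phi(\langle v,Z\rangle)\ge c$. Cauchy–Schwarz then gives $n^{-1}\sum_i\langle v,Z_i\rangle^2\ge c$. ∎

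## B Proof of main results

### B.1 Proofs of Theorem 1 and Proposition 1

Let $f_k=\eta\langle e_k,\cdot\rangle$, and write $\mathbb E_*$ for expectation under $P^*$. Put
$$\rho_k=\frac{dP_k}{dP^*}=\frac{e^{f_k}}{\mathbb E_*e^{f_k}},\qquad\Phi_k=\log\mathbb E_*e^{2f_k}+\log\mathbb E_*e^{-2f_k}.$$
Jensen's inequality gives $\mathrm{KL}(P_k\|P^*)\le\log\mathbb E_*\rho_k^2\le\Phi_k$. It also gives
$$(\mathbb E_*\rho_k^{-1/3})^{3/4}=(\mathbb E_*e^{f_k})^{1/4}(\mathbb E_*e^{-f_k/3})^{3/4}\le e^{\Phi_k/8}.$$
By Hölder's inequality,
$$\mathbb E_*e^{\pm2f_{k+1}}\le(\mathbb E_{P_k}e^{\pm8f_{k+1}})^{1/4}(\mathbb E_*\rho_k^{-1/3})^{3/4}.$$
Multiplying over the two signs yields $\Phi_{k+1}\le\frac14\Phi_k+\frac14\Psi_{P_k}(8\eta e_{k+1})$. Since $\Phi_0\le4\eta|e_0|$, Theorem 1 follows. Proposition 1 then follows from (2) with $p=2$. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** Let $Z\in\mathbb R^d$ be symmetric and log-concave with covariance $\Gamma\succ0$. Let $Y$ be independent of $Z$ and satisfy the hypothesis of (F4) with $Q\succ0$. Suppose that
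$$\|\Gamma^{1/2}Q\Gamma^{1/2}\|\le s,\qquad\operatorname{tr}(Q\Gamma)\le sD,\qquad s\ell\le c.$$
Then $\log\mathbb E_Ze^{\langle Y,Z\rangle}\le CsD\ell$ with probability at least $1-\delta/(2K)$.

*Proof.* **A mean-width bound.** Let $X\in\mathbb R^p$, $p\ge2$, be symmetric, isotropic and log-concave. Put $h(v)=\|\langle v,X\rangle\|_p$. We claim that
$$\mathbb Eh(g)\le Cp\sqrt{\log p}.\tag{3}$$
This is a form of the theorem of Bizeul (2026), which sharpens Milman (2015). We include a variant of his heat-flow argument.

Let $\tilde X=X+g/\sqrt t$ have density $e^{-H}$, where $H$ is smooth, even and convex. Tweedie's formula gives
$$\sqrt t\,g=\nabla H(\tilde X)+t\big(\mathbb E[X\mid\tilde X]-X\big).$$
Convexity and evenness give, for all $y$ and $z$,
$$|\langle\nabla H(y),z\rangle|\le H(z)-H(0)+\langle\nabla H(y),y\rangle.$$
We have $\mathbb E\langle\nabla H(\tilde X),\tilde X\rangle=p$. Also $\mathbb Ee^{(H(\tilde X)-H(0))/2}\le\int e^{-H(z/2)}dz=2^p$, so $\|H(\tilde X)-H(0)\|_p\le2p$. Since $h(v)\le\|\langle v,\tilde X\rangle\|_p$, these facts give $\mathbb Eh(\nabla H(\tilde X))\le3p$. By (F3),
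$$\sqrt t\,\mathbb Eh(g)\le3p+Ct\sqrt{\log p}\,\mathbb Eh(g).$$
Taking $t=c/\log p$ proves (3).

**Dimension reduction.** Now put $h(v)=\|\langle v,Z\rangle\|_p$ for an integer $2\le p\le D$. Let $G$ have $p$ independent $N(0,Q)$ columns, and let $g'\in\mathbb R^p$ be an independent standard Gaussian. Given $g'$, the vector $Gg'$ is $N(0,|g'|^2Q)$. Given $G$, the vector $G^\top Z$ is symmetric and log-concave, with covariance at most $\|\Gamma^{1/2}G\|^2I$. Applying (3) to its isotropic rescaling gives
$$\mathbb E|g'|\cdot\mathbb Eh(Q^{1/2}g)=\mathbb Eh(Gg')\le Cp\sqrt{\log p}\;\mathbb E\|\Gamma^{1/2}G\|.$$
The standard Gaussian matrix bound gives $\mathbb E\|\Gamma^{1/2}G\|\le\sqrt{sD}+\sqrt{sp}$. By (F1), $h(Q^{1/2}v)\le Cp\sqrt s\,|v|$. Thus (F4) gives $h(Y)\le C\sqrt{pB}$ with the required probability, where $B=sD\ell$.

Choose $p=\max(2,\lceil C'B\rceil)$ for a large constant $C'$. Then $p\le D$ because $s\ell\le c$, and $b=h(Y)$ satisfies the hypothesis of (2). If $p=2$, then $b^2\le CB$. Otherwise $b\le CB$. In both cases (2) proves the lemma. ∎

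To prove Theorem 2, fix a round and condition on its queries, on the event of Lemma 1. With $V=\lambda I+\sum_iZ_iZ_i^\top$,
$$16\eta e_{k+1}=Y-v,\qquad Y=16\eta V^{-1}\sum_i\xi_iZ_i,\qquad v=16\eta\lambda V^{-1}\theta^*.$$
Lemma 2 applies to $Y$ with $Q=256\tau^2\eta^2V^{-1}$ and $s=C\tau^2\eta^2/n$. Also $v^\top\Gamma v\le Cv^\top Vv/n\le C\eta^2\lambda/n$, so (2) applies to $\langle v,Z\rangle$ with $p=2$. Since $\Psi_{P_k}$ is even and convex,
$$\Psi_{P_k}(8\eta e_{k+1})\le C\eta^2(\tau^2D\ell+\lambda)/n.$$
A union bound over the rounds and Theorem 1 finish the proof. ∎

### B.3 Covariance matrices of tilts

Let $\nu$ be a compactly supported log-concave measure on $\mathbb R^d$ with identity covariance. Let $a(u)$ and $\Sigma(u)$ be the mean and covariance of $\nu_u$. The derivative of $a$ is $\Sigma$, and the derivative of $\Sigma$ is the centered third-moment tensor. Hence (F2) gives
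$$\|\partial_v\Sigma(u)\|_{\rm HS}\le8|v|\qquad\text{whenever }\Sigma(u)\preceq2I.\tag{4}$$

For $R\ge1$, define a set and a seminorm by
$$U=\{u:|u|\le R,\ \Sigma(tu)\preceq2I\text{ for all }t\in[0,1]\},\qquad\|w\|_U=\sup_{u\in U}|(\Sigma(u)-I)w|.$$
Every $u\in U$ satisfies $\|\Sigma(u)-I\|\le1$, so $\|w\|_U\le|w|$. Every $u\in U$ also satisfies
$$\mathrm{KL}(\nu_u\|\nu)=\int_0^1t\,u^\top\Sigma(tu)u\,dt\le|u|^2,\qquad\|\Sigma(u)-I\|_{\rm HS}\le8R.\tag{5}$$

**Lemma 3 (Entropy of tilted covariances).** For $0<\varepsilon\le1$, the set $\{\Sigma(u):u\in U\}$ contains a $2\varepsilon$-net in operator norm with at most $\exp(CR^2\varepsilon^{-2}\log d)$ elements.

*Proof.* We combine stochastic localization with the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

Fix $u\in U$. Draw $X\sim\nu_u$ and an independent Brownian motion $B$, and put $Y_t=u+tX+B_t$. Given $Y_t=y$, the law of $X$ is proportional to
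$$e^{\langle y,x\rangle-t|x|^2/2}\,\nu(dx).$$
This law does not depend on $u$. Call its covariance $A_t(y)$.

**Decoding the covariance.** We show that, for $t=c\varepsilon^2/\log d$,
$$\mathbb P\big(\|A_t(Y_t)-\Sigma(u)\|\le\varepsilon\big)\ge1/2.\tag{6}$$
This step follows Klartag and Lehec (2022). The process $A_t=A_t(Y_t)$ starts at $\Sigma(u)$ and satisfies the localization equation (Eldan, 2013; Lee and Vempala, 2017)
$$dA_t=\sum_iH_{i,t}\,d\tilde B_{i,t}-A_t^2\,dt.$$
Here $\tilde B$ is a Brownian motion, and the $H_{i,t}$ are the slices of the centered third-moment tensor of the conditional law.

Stop the process when $\|A_t-A_0\|=\varepsilon$. Until then $\|A_t\|\le3$, so (F2) gives $\sum_iH_{i,t}^2\preceq216I$. Let $M_t$ be the stopped martingale part. The second derivative of $\operatorname{tr}e^A$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^AH^2)$. Itô's formula therefore gives $\mathbb E\operatorname{tr}e^{\gamma M_t}\le de^{108\gamma^2t}$ for all real $\gamma$.

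Stopping by time $t$ forces $\|M_t\|\ge\varepsilon-9t\ge\varepsilon/2$. This has probability at most $2de^{-\varepsilon^2/(1728t)}\le1/2$, which proves (6).

**Counting.** Let $\mathbb Q_u$ be the law of $Y_t$. The chain rule, data processing and (5) give
$$\mathrm{KL}(\mathbb Q_u\|\mathbb Q_0)\le\mathrm{KL}(\nu_u\|\nu)+|u|^2/(2t)\le CR^2/t.$$
Let $E_u=\{y:\|A_t(y)-\Sigma(u)\|\le\varepsilon\}$. By (6) and data processing again,
$$\mathrm{KL}(\mathbb Q_u\|\mathbb Q_0)\ge\tfrac12\log\frac1{\mathbb Q_0(E_u)}-\log2.$$
Hence $\mathbb Q_0(E_u)\ge e^{-CR^2/t}$. Covariances more than $2\varepsilon$ apart have disjoint sets $E_u$. A maximal family of such covariances thus has at most $e^{CR^2/t}$ members, and it is a $2\varepsilon$-net. ∎

**Lemma 4 (Gaussian width).** $\mathbb E\|g\|_U\le CR\log^{3/2}d$.

*Proof.* We chain over matrices, as in Krahmer et al. (2014). Let $\mathcal A=\{\Sigma(u)-I:u\in U\}$ and $\mathcal A_0=\{0\}$. For $j\ge1$, let $\mathcal A_j\subseteq\mathcal A$ be a $2^{-j}$-net from Lemma 3. For $A\in\mathcal A$, let $A_j$ be a nearest point of $\mathcal A_j$.

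Each increment $A_j-A_{j-1}$ has operator norm at most $3\cdot2^{-j}$. By (5), its Hilbert–Schmidt norm is at most $16R$. There are at most $\exp(C4^jR^2\log d)$ such increments. Gaussian concentration gives
$$\mathbb E\sup_A|(A_j-A_{j-1})g|\le16R+CR\sqrt{\log d}.$$
Sum over $j\le j_0=\lceil\log_2\sqrt d\rceil$. The remainder satisfies $\mathbb E\sup_A|(A-A_{j_0})g|\le2^{-j_0}\sqrt d\le1$. ∎

Call a tilt $w$ *regular* if $|w|\le R-1$ and $\|w\|_U\le2^{-10}$.

**Lemma 5 (Regular tilts preserve covariance).** If $w$ is regular, then $w\in U$ and $\|\Sigma(w)-I\|\le1/4$.

*Proof.* Let $t_0\in[0,1]$ be maximal such that $\|\Sigma(tw)-I\|\le1/2$ for all $t\le t_0$. For $t\le t_0$ and $|b|\le\gamma:=1/64$, inequality (4) and continuity give
$$\|\Sigma(tw+b)-\Sigma(tw)\|\le8|b|.$$
All these points $tw+b$ have covariance at most $2I$ and norm at most $R$. They form a set that is star-shaped about zero, so they lie in $U$.

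For a unit vector $v$, we compute $a(t_0w+\gamma v)-a(t_0w)-a(\gamma v)+a(0)$ in two ways:
$$\int_0^\gamma\big(\Sigma(t_0w+rv)-\Sigma(rv)\big)v\,dr=\int_0^{t_0}\big(\Sigma(tw+\gamma v)-\Sigma(tw)\big)w\,dt.$$
The right side has norm at most $2\|w\|_U$. The left side is within $8\gamma^2$ of $\gamma(\Sigma(t_0w)-I)v$. Therefore
$$\|\Sigma(t_0w)-I\|\le8\gamma+2\|w\|_U/\gamma\le1/4.$$
By continuity, $t_0=1$. ∎

### B.4 Proof of Theorem 3

We use a bounded number of events per round. We choose the constants so that their failure probabilities sum to at most $\delta$.

**Normalization.** Let $\Lambda=\lambda I+\sum_{i\in\text{round }0}Z_iZ_i^\top$. Lemma 1 gives $\Lambda\succeq m\Sigma^*$, where $m=cn/\kappa\le n$. Condition on the queries of round 0, on this event. Since $\Lambda\succeq(\lambda I+m\Sigma^*)/2$, the definition of $D$ gives
$$\operatorname{tr}(\Sigma^*\Lambda^{-1})\le2D/m,\qquad\sum_{i\in\text{round }0}|Z_i|^2_{\Lambda^{-1}}\le D.$$
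The ridge vector $\zeta=\lambda\theta^*$ satisfies $|\zeta|^2_{\Lambda^{-1}}\le\lambda$.

These three quantities are invariant under a linear change of coordinates, with $\Lambda$ and $\zeta$ transformed accordingly. We may therefore assume that $\Sigma^*=I$. We apply Section B.3 with
$$\nu=P^*,\qquad s=\tau^2\eta^2/m,\qquad R=2+C_1\sqrt{s(D+\ell)},$$
where $C_1$ is the constant in (9) below. Put $w_k=\eta e_k$, so that $P_k=\nu_{w_k}$.

Modify the loop so that in any round $k\ge1$ in which $w_k$ is not regular, it samples from $P^*$ instead. By Lemma 5, each query $i$ after round 0 then comes from a predictable tilt $u_i\in U$ with $\|\Sigma(u_i)-I\|\le1/4$. We show that with high probability every $w_k$ in the modified loop is regular. On that event the two loops coincide.

**Bounding the design.** Fix $k\ge1$, and index the $N=(k-1)n$ queries of rounds $1,\dots,k-1$ by $i$. Put
$$V=\Lambda+\sum_iZ_iZ_i^\top,\qquad W=\Lambda+2NI,\qquad F=\sum_i\big(Z_iZ_i^\top-2\Sigma(u_i)\big).$$
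The matrix $W$ is deterministic, $W\succeq(m+2N)I$, and
$$V-W=F+2\sum_i(\Sigma(u_i)-I).\tag{7}$$

By (F1), each query satisfies $|Z_i|^2_{\Lambda^{-1}}\le CL^2D/m$, except with conditional probability at most $(\delta/(10Kn))^2$. Truncate at this level. By Cauchy–Schwarz and (F1), the truncated martingale corresponding to $W^{-1/2}FW^{-1/2}$ has predictable variation at most $C(D/m)NW^{-1}\preceq C(D/m)I$. Truncation changes the sum of its conditional means by at most $CD/m$. Thus (F5) and (1) give
$$\|W^{-1/2}FW^{-1/2}\|\le C\big(\sqrt{DL/m}+DL^3/m\big)\le C\sqrt{DL^3/m}\le1/4.\tag{8}$$
Together with (7), this gives $W/2\preceq V\preceq2W$.

**Bounding the noise.** Let $S=\sum\xi_iZ_i$, summed over rounds $0,\dots,k-1$, and let $\tilde w=\eta W^{-1}S$. Stop the sum just before the running design matrix first fails to be at most $2W$. The stopped sum satisfies the hypothesis of (F4) with $Q=2\tau^2W$, and it equals $S$ on the event (8).

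The stopped version of $\tilde w$ therefore has variance proxy $2\tau^2\eta^2W^{-1}$. This matrix is at most $2sI$ and has trace at most $4sD$. Applying (F4) to the Euclidean norm gives
$$|\tilde w|\le C_1\sqrt{s(D+\ell)}.\tag{9}$$
The seminorm $\|\cdot\|_U$ is deterministic. Applying (F4) to it, with proxy $2sI$, and using Lemma 4 gives
$$\|\tilde w\|_U\le C\sqrt s\,\big(R\log^{3/2}d+\sqrt\ell\big)\le C\big(s\sqrt D\,\ell^{3/2}+s\ell^2+\sqrt{s\ell^3}\big)\le2^{-13}.\tag{10}$$
The last inequality holds by (1). Finally, the vector bound in (F5), with the same truncation as above, gives
$$|S|_{W^{-1}}\le C\tau L^{3/2}\sqrt{D(m+2N)/m}.\tag{11}$$

**Bounding the feedback.** The normal equations read $w_k=\eta V^{-1}(S-\zeta)$. By (7),
$$w_k-\tilde w=-2V^{-1}\sum_i(\Sigma(u_i)-I)\tilde w-V^{-1}F\tilde w-\eta V^{-1}\zeta.$$
However $u_i$ depends on the noise, we have $|(\Sigma(u_i)-I)\tilde w|\le\|\tilde w\|_U$. Also $\|V^{-1}\|\le2/(m+2N)$. Using (8) and (11) for the second term, we obtain
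$$|w_k-\tilde w|\le2\|\tilde w\|_U+C\tau\eta DL^3/m+\eta\sqrt{2\lambda/m}\le2^{-11},\tag{12}$$
by (10) and (1). Hence $\|w_k\|_U\le2^{-13}+2^{-11}\le2^{-10}$. By (9), we also have $|w_k|\le R-1$. So $w_k$ is regular.

**Excess risk bound.** Lemma 5 gives the covariance statement, and (5) gives $\Delta(P_k)\le|w_k|^2/\eta$. In (12), use $\|\tilde w\|_U\le|\tilde w|$ and $DL^6\le m$. With (9), this yields
$$|w_k|^2\le C\eta^2\big(\tau^2(D+\ell)+\lambda\big)/m.$$
If $\lambda=0$, then (F4) also gives $|S|_{W^{-1}}\le C\tau\sqrt{d+\ell}$. Hence $|w_k|^2\le C\tau^2\eta^2(d+\ell)/(m+2N)$. Since $m+2N\ge km$ and $m=cn/\kappa$, the theorem follows. ∎

### B.5 Proof of Corollary 1

Let $\Gamma$ be as in the definition of $D$. For any integer $r\ge1$, its eigenvalues beyond the first $r$ sum to at most $\sum_{j>r}\Gamma_{jj}\le4r^{-\beta}$. Hence
$$\operatorname{tr}[n\Gamma(n\Gamma+\lambda I)^{-1}]\le r+4nr^{-\beta}/\lambda.$$
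Optimizing over $r$ gives $D\lesssim(n/\lambda)^{1/(\beta+1)}$ for $\lambda\le n$. The first claim follows directly.

For the second claim, $\sqrt D\lesssim\lambda=n^{1/(2\beta+3)}$. The terms of (1) that are quadratic in $\eta$ therefore allow $\eta^2\lesssim n/\lambda$. In this range $\eta D\lesssim n^{(\beta+3)/(2\beta+3)}=o(n)$, which handles the last term. ∎

## C Proof of lower bounds

### C.1 Proof of Theorem 4(a)

Let $\mu$ be uniform on the simplex $\{x\ge0:\sum_jx_j\le1\}$, and let the reward be $x_1$. Under $P^*$, the variable $1-x_1$ has density proportional to $t^{d-1}e^{-\eta t}$ on $[0,1]$, so its mean is at most $d/\eta$. It is a sum of $d$ exchangeable barycentric coordinates. Hence $\mathbb Ex_j\le1/\eta$ for $j\ge2$.

Let $V=\sum_iZ_iZ_i^\top$. By (F1), $\mathbb EV_{jj}\le Cn/\eta^2$ for $j\ge2$. By Markov's inequality, with probability at least $1/2$, at least half of these indices satisfy $V_{jj}\le Cn/\eta^2$.

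Condition on such a design. The error $e=\hat\theta_1-\theta^*$ is $N(0,\tau^2V^{-1})$. Write $e^{(j)}$ for its coordinates. For each of these indices $j$ and each $l\ne j$, Cauchy–Schwarz gives
$$\operatorname{Var}(e^{(j)}-e^{(l)})\ge\tau^2/V_{jj}\ge c\tau^2\eta^2/n.$$
Sudakov's inequality now gives
$$\mathbb E\max_j|e^{(j)}-e^{(1)}|\ge c\tau\eta\sqrt{\log d/n}\ge2.$$
By (F1), the Paley–Zygmund inequality and symmetry, some $j$ satisfies $e^{(j)}-e^{(1)}\ge1$ with probability at least $c$.

On this event the model rates vertex $j$ at least as highly as vertex $1$. Thus $\mathbb E_{P_1}x_1\le\mathbb E_{P_1}x_j$, and so $J(P_1)\le1/2$. The uniform distribution on the part of the simplex where $x_1\ge3/4$ shows that $J(P^*)\ge3/4-d\log4/\eta\ge5/8$. ∎

### C.2 Proof of Theorem 4(b)

The instance has a $d$-dimensional block $z$ and two scalar coordinates $p$ and $q$. Noise in the coefficients of $z$ shifts the distribution of $p$. Pooled regression turns this shift into a bias on the coefficient of $q$, which the next policy exploits.

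**The instance.** Put $v=1+p/\sqrt d$ and $p_-=\min(p,0)$. Let $\nu$ have density on $\{v>0\}$ proportional to
$$\exp\Big(-\frac{|z|^2}{2v}-\frac{dv}2+2\min(p,0,q)-q\Big).$$
The exponent is concave, and $2\min(p,0,q)-q=p_--|q-p_-|$.

Let $B_\eta=\{|z|,|p|,|q|\le\eta/2\}$. The feature vector is $x=(z,p,q)/\eta$ and the reward is $-q/\eta$. The reference is proportional to $e^q\nu$ restricted to $B_\eta$. In the coordinates $(z,p,q)$, the policy distribution $P_k$ is then $\nu_{e_k}$ restricted to $B_\eta$, and $P^*$ is $\nu$ restricted to $B_\eta$.

**Tilts of $\nu$.** Write $w=(w_z,\omega)$ with $\omega=(\omega_p,\omega_q)$, and put $h=|w_z|^2/(2\sqrt d)+\omega_p$. The tilt $\nu_w$ is defined on the open set $\mathcal O=\{|\omega_q|<1,\ h<\sqrt d/2\}$. Integrating out $z$ and $q$ shows the following under $\nu_w$.

- Given $(p,q)$, the vector $z$ is $N(vw_z,vI)$.
- The variable $q-p_-$ is independent of $p$, with density proportional to $e^{-|t|+\omega_qt}$.
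- The variable $v$ has a Gamma law with shape $d/2+1$ and rate $d/2-h\sqrt d$, reweighted by $e^{(1+\omega_q)p_-}$.

Let $\Sigma_w$ be the covariance of $\nu_w$, let $A_w$ be the covariance of $(p,q)$, and let $v_w=\mathbb Ev$. For $b=(b_z,\alpha)$ with $\alpha\in\mathbb R^2$, conditioning on $(p,q)$ gives
$$b^\top\Sigma_wb=v_w|b_z|^2+|\alpha+t\mathbf i|^2_{A_w},\qquad t=\frac{\langle b_z,w_z\rangle}{\sqrt d},\quad\mathbf i=(1,0)^\top.\tag{13}$$

At $w=0$, as $d\to\infty$, the law of $p$ converges with all moments to the density proportional to $e^{-p^2/4+p_-}$. Hence $v_0\to1$ and $A_0\to A\succ0$. The off-diagonal entry $A_{12}=\operatorname{Cov}(p,p_-)$ is strictly positive.

**The limit $\eta\to\infty$.** Fix $d$ and put $\sigma=s_d/2$. As $\eta\to\infty$ we have $n\to\infty$, and $e_1$ converges in law to $w\sim N(0,\sigma\Sigma_0^{-1})$.

On compact subsets of $\mathcal O$, the covariances of the restricted tilts converge uniformly, and their fourth moments are uniformly bounded. The law of large numbers therefore applies to both design matrices. On the event $w\in\mathcal O$, the pooled error $e_2$ converges jointly in law to $b+\chi$, where
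$$b=(\Sigma_0+\Sigma_w)^{-1}\Sigma_0w.$$
Given $w$, the vector $\chi$ is centered Gaussian with covariance
$$\sigma(\Sigma_0+\Sigma_w)^{-1}\Sigma_w(\Sigma_0+\Sigma_w)^{-1}\preceq\sigma\Sigma_0^{-1}.$$

**The limit $d\to\infty$.** All limits in this and the next step are in probability. We have $|w_z|^2=(1+o(1))\sigma d$, $\omega\to0$ and $\chi_q\to0$. Thus $h\to\infty$ and $h=o(\sqrt d)$. In particular, $w\in\mathcal O$ with probability tending to one.

Under the Gamma law before reweighting, $p$ has mean at least $2h$, variance tending to $2$, and bounded fourth central moment. The weight is at most one, and equals one when $p\ge0$. Consequently, under $\nu_w$ we have $\operatorname{Var}p\to2$ and $\mathbb Ep_-^2\to0$. The variance of $q-p_-$ also tends to $2$. Hence $v_w\to1$ and $A_w\to2I$.

**The bias.** The vector $b=(b_z,\alpha)$ minimizes $|b-w|^2_{\Sigma_0}+|b|^2_{\Sigma_w}$. Differentiate using (13), and take the inner product of the equation for $b_z$ with $w_z/\sqrt d$. This gives
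$$(A_0+A_w)\alpha=A_0\omega-tA_w\mathbf i,$$
$$(v_0+v_w)t=\frac{v_0|w_z|^2}{\sqrt d}-\frac{|w_z|^2}d\,\mathbf i^\top A_w(\alpha+t\mathbf i).$$
The first equation gives $|\alpha|=O(|t|+|\omega|)$. Since $|w_z|^2/d\to0$, the second gives $t=(\frac12+o(1))\sigma\sqrt d\to\infty$. Solving the first equation for the $q$ coordinate,
$$b_q=\Big(\frac{A_{12}}{\det(A+2I)}+o(1)\Big)\sigma\sqrt d\longrightarrow+\infty.$$
Thus, for $\eta$ sufficiently large in terms of $d$, the $q$ coordinate of $e_2$ exceeds $2$ with probability tending to one.

**The collapse.** On this event, given $(z,p)$, the logarithm of the density of $q$ under $P_2$ has derivative at least $1$ on $[-\eta/2,\eta/2]$. Hence $\mathbb E_{P_2}q\ge\eta/2-1$. Both $J(P_2)$ and the mean reward of $P_2$ are therefore at most $-1/2+1/\eta$.

As $\eta\to\infty$, the mean reward of $P^*$ tends to zero. Under $\nu$, the density of $q$ is at most $e^{-q}/2$ for $q\ge0$, so $\mathbb E_{P^*}e^q=O(\eta)$. Therefore
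$$J(P^*)=-\eta^{-1}\log\mathbb E_{P^*}e^q\ge-o(1).$$
Both gaps exceed $1/3$ for large $\eta$. ∎
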